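# Single-cell CRISPR screens with unmeasured confounders: identification and the critical sequencing depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-cell CRISPR screen the perturbation is randomized but is seen only through a guide RNA count, and technical factors act on both this count and gene expression. The GLM-EIV method of Barry, Roeder and Katsevich estimates the effect of the perturbation when these confounders are measured and both counts follow parametric models. We allow the confounders to be unmeasured, with unknown joint law, and we model only the conditional mean of expression. Under a nondegeneracy condition the fold change remains identified, and we construct a confidence interval that is valid in finite samples. Our main result determines how deeply the guide RNAs must be sequenced. Suppose that each of $n$ cells would yield at least $\gamma\log n$ guide reads on average if perturbed. The interval then has length at most $n^{-\rho(\gamma)+o(1)}$, where $\rho(\gamma)=\pi^{-1}\arcsin(\pi\sqrt\gamma)+\sqrt{\gamma(1-\pi^2\gamma)}$ for $\gamma<1/\pi^2$ and $\rho(\gamma)=1/2$ otherwise. This exponent is minimax optimal outside a narrow, explicit window of $\gamma$. Without a lower bound on the mean counts, we determine the minimax rate up to constants at every depth.

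*Keywords:* CRISPR, differential measurement error, unmeasured confounding, Poisson mixture, minimax rate

## 1. Introduction

Single-cell CRISPR screens deliver genetic perturbations to cells at random and then sequence each cell, measuring thousands of regulatory effects in one experiment. The experimenter does not see which cells received a given perturbation. The only record is a guide RNA (gRNA) count, which tends to be larger in perturbed cells but can be nonzero in unperturbed ones.

Barry, Roeder and Katsevich (2024) treated this as a measurement error problem. They showed that thresholding the gRNA count biases the estimated effect, and they proposed GLM-EIV, which links two generalized linear models through the latent perturbation. The distinctive feature of GLM-EIV is that the same confounders act on the proxy and on the outcome.

GLM-EIV needs those confounders to be measured and both count models to be correct. Its authors report coverage of 88–91% for nominal 95% intervals on negative controls, which they ascribe to probable misspecification. Their simulations add an unmeasured covariate to one modality at a time. If an unmeasured factor acts on both, the measurement error becomes *differential*: proxy and outcome remain dependent given the treatment and everything observed. We ask whether the effect can still be estimated, and how accurately.

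This paper makes two contributions. First, we show that the fold change is identified without measured confounders, known dispersions, an instrument or a second proxy. We construct a confidence interval for it that never assigns perturbations to cells.

Second, and principally, we determine the best possible accuracy as a function of the number of cells and the sequencing depth. When the mean gRNA count of a perturbed cell is bounded below, the rate undergoes a phase transition. A lower bound of $(\log n)/\pi^2$ reads gives the rate $n^{-1/2+o(1)}$, and no smaller constant works for all parameter ranges. When cells can have arbitrarily small means, the parametric rate requires a depth polynomial in $n$.

## 2. Assay background

In a screen with high multiplicity of infection, each cell receives several perturbations from a large library, approximately independently. One therefore analyzes one perturbation and one gene at a time. Barry, Roeder and Katsevich report that a given perturbation enters about 0.1–2% of cells. In their two datasets it multiplies the mean gRNA count by roughly 300 and 5,000.

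Sequencing is well described as Poisson sampling of latent molecular abundances (Sarkar and Stephens, 2021). Capture efficiency, cell size and cell cycle vary between cells and can affect gRNAs and gene transcripts together. Recorded covariates reflect them only in part. Tests of conditional independence such as SCEPTRE (Barry et al., 2021) do not rely on an expression model, but they adjust only for what is recorded.

## 3. Analysis challenges and proposed statistical model

There are three challenges. The treatment is latent. The factors that couple proxy and outcome are also latent. Finally, the proxy is a count, so the underlying abundance is seen only through Poisson noise.

We observe $n$ independent copies of $(m,g)$, where $m\ge0$ is the gene expression and $g$ is the gRNA count. Let $p\in\{0,1\}$ indicate perturbation. Let $(U,V)$, with $U\ge0$ and $V>0$, be the hidden state of the cell. We assume
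$$
\begin{gathered}
p\sim\mathrm{Bern}(q)\ \text{ independently of }(U,V),\\
g\mid(p,U,V)\sim\mathrm{Pois}(dVb^{\,p-1}),\qquad
\mathbb E[m\mid p,U,V,g]=a^pU .
\end{gathered}\tag{1}
$$
The joint law of $(U,V)$ is unknown. The known number $d\ge1$ is the *depth*, so that $dV$ is the mean gRNA count the cell would have if perturbed. The parameter is $\theta=(q,a,b)$, and the target of inference is the log fold change $\beta=\log a$. We write $q$ for the perturbation probability because the constant $\pi$ appears in the results.

The Poisson and negative binomial GLM-EIV models, with covariates drawn independently across cells, are special cases. In the notation of Barry, Roeder and Katsevich, take $a=e^{\beta_1^m}$, $b=e^{\beta_1^g}$ and
$$
U=d^m e^{\beta_0^m+\gamma_m^Tz}\,\Gamma_m,\qquad dV=d^g e^{\beta_0^g+\beta_1^g+\gamma_g^Tz}\,\Gamma_g .
$$
Here $\Gamma_m$ and $\Gamma_g$ are independent gamma variables of mean one, or equal one in the Poisson case. Model (1) does not require $z$, the library sizes or the size parameters to be known.

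## 4. Analysis of the thresholding method

Without covariates, thresholded regression estimates $a$ by the mean of $m$ over $\{g\ge c\}$ divided by its mean over $\{g<c\}$. Under (1), this can create an effect where there is none.

**Proposition 1.** *Let $a=1$, let $V$ be nonconstant, and let $U$ be an integrable, strictly increasing function of $V$. For every integer threshold $c\ge1$, the thresholding estimate converges almost surely to a number greater than one.*

Indeed, $\mathbb P(g\ge c\mid V)$ is strictly increasing in $V$. Hence $\mathrm{Cov}(m,\mathbf 1\{g\ge c\})=\mathrm{Cov}(U,\mathbb P(g\ge c\mid V))>0$, and the law of large numbers gives the claim. In particular, absence of an effect no longer implies that $m$ and $g$ are independent.

## 5. Errors-in-variables with unmeasured confounders

### 5.1 Model and model properties

Let $\theta$ range over $\Theta=[q_-,q_+]\times[a_-,a_+]\times[b_-,b_+]$, where $q_->0$, $0<a_-<1\le a_+$, $b_->1$ and
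$$
a_+<\frac{1-q_+}{q_+},\qquad \frac{1-q_-}{q_-}<\Big(\frac{1-q_+}{q_+}\Big)^3. \tag{2}
$$
These conditions hold for $q\in[0.001,0.02]$ and $a_+<49$. For $j\in\{0,1\}$ put
$$
K_j=\frac{1-q}{qa^j}>1,\qquad s_j(\theta)=\frac{\log K_j+i\pi}{\log b}.
$$
Fix an integer $J$ larger than every $\operatorname{Re}s_j(\theta)$, $\theta\in\Theta$. With the convention $U^0=m^0=1$, we use the following assumptions.

- **(A1)** $\mathbb E[(1+m^2)(1+g/d)^{2J+4}]\le M$.
- **(A2)** $|\mathbb E[U^jV^{s_j(\theta')}]|\ge\kappa>0$ for $j=0,1$ and all $\theta'\in\Theta$.
- **(A3)** $V\ge1$.

Let $\mathcal P_d$ be the set of laws (1) with $\theta\in\Theta$ that satisfy (A1) and (A2). Let $\mathcal P_d^+$ be the subset that also satisfies (A3).

Assumption (A2) prevents the hidden state from imitating a second perturbation. Some such condition is necessary. If $(U,V)=(a'^{\,p'}U_0,\ b'^{\,p'-1}V_0)$ for an independent $p'\sim\mathrm{Bern}(q')$, then the roles of $p$ and $p'$ can be exchanged.

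The assumption places no limit on the correlation between $U$ and $V$. It holds for some $\kappa$ whenever $(U,V)$ is a coordinatewise product of finitely many independent pairs $(U_l,V_l)$, each of one of these types:

- jointly lognormal;
- independent gamma variables;
- any pair with $0<\mathbb EU_l<\infty$ and $\sup V_l/\inf V_l<b_-$.

The transform in (A2) then factorizes. The first two types contribute exponentials and gamma functions, which do not vanish. For the third, the argument of $V_l^{s_j(\theta')}$ stays in an interval of length less than $\pi$. Such products can make the perturbed and unperturbed count distributions overlap at every depth.

Assumption (A3), the *floor*, says that every cell would yield at least $d$ gRNA reads on average if perturbed. It covers Poisson gRNA models with bounded covariates and library sizes bounded below. It excludes negative binomial gRNA models, which Theorem 3 covers.

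We use the data only through the array $P_j(k)=\mathbb E[m^j\mathbf 1\{g=k\}]$, for $j\in\{0,1\}$ and $k\ge0$. Write $\mathrm{poi}(k;x)=e^{-x}x^k/k!$. For a pair $Q=(Q_0,Q_1)$ of finite nonnegative measures on $(0,\infty)$, define
$$
P^{\theta,Q}_j(k)=qa^j\int\big[\mathrm{poi}(k;dv)+K_j\,\mathrm{poi}(k;dv/b)\big]\,Q_j(dv).
$$
Under (1), $P=P^{\theta,Q}$ with $Q_j(\cdot)=\mathbb E[U^j\mathbf 1\{V\in\cdot\}]$.

**Theorem 1 (identification).** *Let $P$ come from a law in $\mathcal P_d$ with parameter $\theta$. If $P=P^{\theta',Q'}$ for some $\theta'\in\Theta$ and any $Q'$, then $\theta'=\theta$.*

The mechanism is that randomization forces $\mathbb E[m^j(Vb^{p-1})^s]$ to vanish at $s=s_j(\theta)$, whatever the law of $(U,V)$. These complex moments cannot be read off from counts, and the cost of recovering them determines the rates below.

### 5.2 Estimation and inference

Let $\hat P$ be the empirical version of $P$. For an array $x$, put
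$$
\|x\|=\max_{j\in\{0,1\}}\ \sup_{k\ge0}\ (1+k/d)^{J+2}\Big|\sum_{l\ge k}x_j(l)\Big| .
$$
Fix $\alpha\in(0,1/4]$. Let $\mathcal I$ be the smallest closed interval containing $\log a'$ for every $\theta'\in\Theta$ such that, for some $Q'$,
$$
\|\hat P-P^{\theta',Q'}\|\le\frac{16}{\alpha}\sqrt{\frac Mn}. \tag{3}
$$
Define $\mathcal I^+$ in the same way with $Q'$ supported on $[1,\infty)$. The midpoint serves as a point estimate, with an arbitrary value if the interval is empty. For fixed $\theta'$, condition (3) is a system of linear inequalities in $Q'$.

**Proposition 2.** *Under (1) with $\theta\in\Theta$ and (A1), $\mathbb P(\beta\in\mathcal I)\ge1-\alpha$ for all $n$ and $d$. If (A3) also holds, the same is true of $\mathcal I^+$.*

Coverage does not need (A2). That assumption is used only to bound the length.

### 5.3 The critical sequencing depth

We describe the results informally first. With the floor, the intervals shrink polynomially once $d$ is of order $\log n$, and the exponent reaches $1/2$ by $d=(\log n)/\pi^2$. Without the floor, they shrink only logarithmically at fixed depth. Apart from a narrow window of depths, no method achieves a better exponent in the first case, and no method achieves a better order in the second.

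For the formal statements, define the minimax radius
$$
r_n(\mathcal P)=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{\mathcal P}\mathbb P(|\hat\beta-\beta|>r)\le\alpha\Big\}.
$$
An interval *attains* $r$ on $\mathcal P$ if, under every law in $\mathcal P$, it covers $\beta$ and has length at most $r$ with probability at least $1-\alpha$. This implies $r_n(\mathcal P)\le r$. For the lower bounds we assume that the classes are not too small: $\kappa\le1/(5a_+)$, and $M$ exceeds a constant depending only on $J$.

Put
$$
\rho(\gamma)=\begin{cases}\dfrac1\pi\arcsin(\pi\sqrt\gamma)+\sqrt{\gamma(1-\pi^2\gamma)},&0<\gamma<1/\pi^2,\\[2mm] 1/2,&\gamma\ge1/\pi^2,\end{cases}
\qquad\gamma_*=\frac1{\pi^2+4/b_+}.
$$

**Theorem 2 (critical depth).** *Let $d=d_n$ and $n\to\infty$.*

*(a) If $d/\log n\to\gamma\in(0,\infty)$, then $\mathcal I^+$ attains $n^{-\rho(\gamma)+o(1)}$ on $\mathcal P_d^+$.*

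*(b) If in addition $\gamma\le\gamma_*$ or $\gamma\ge1/\pi^2$, then*
$$
r_n(\mathcal P_d^+)=n^{-\rho(\gamma)+o(1)} .
$$

*(c) If $\liminf d/\log n>1/4$, then $\mathcal I^+$ attains $O(n^{-1/2})$ on $\mathcal P_d^+$, and $r_n(\mathcal P_d^+)\asymp n^{-1/2}$.*

For any $\gamma<1/\pi^2$, part (b) rules out the exponent $1/2$ as soon as $b_+\ge4\gamma/(1-\pi^2\gamma)$. Thus $1/\pi^2$ is the smallest constant that suffices for every $\Theta$. At one half and one quarter of this depth, $\rho$ is about $0.41$ and $0.30$.

We do not determine the exponent for $\gamma_*<\gamma<1/\pi^2$. There it lies between $\rho(\gamma)$ and $1/2$, and
$$
\frac12-\rho(\gamma)\le\frac{2}{3\pi}\arctan^3\!\Big(\frac{2}{\pi\sqrt{b_+}}\Big)<0.055\,b_+^{-3/2}.
$$
This gap is below $0.007$ for $b_+=4$ and is about $10^{-5}$ for $b_+=300$.

**Theorem 3 (no floor).** *Let $\sigma=\log\{(1-q_+)/(q_+a_+)\}/\log b_+$. For all large $n$, uniformly in $d\ge1$,*
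$$
r_n(\mathcal P_d)\asymp n^{-1/2}+(d\log n)^{-\sigma},
$$
*and $\mathcal I$ attains this order.*

The floor therefore lowers the depth needed for the parametric rate from order $n^{1/(2\sigma)}/\log n$ to order $\log n$.

## 6. Discussion

We have shown that sequencing depth can substitute for measuring the confounders in a CRISPR screen, and we have quantified the depth required. For $n=200{,}000$ cells, $(\log n)/\pi^2$ is about $1.2$ reads. This figure is only indicative, because the rates hide constants and lower-order factors. We have not studied the intervals numerically.

The main structural assumption, shared with GLM-EIV, is that the perturbation multiplies gRNA abundance by the same factor in every cell. Our lower bounds use a binary outcome, which the mean model (1) permits. Distributional assumptions on $m$ might allow faster rates.

The closest statistical work concerns misclassified treatments. Mahajan (2006), Lewbel (2007), Hu (2008), and Zhou and Tchetgen Tchetgen (2024) use an instrument or a second proxy, together with nondifferential error. Chen, Hu and Lewbel (2009) need no auxiliary variable, but take the outcome error to be independent of the proxy. Imai and Yamamoto (2010) allow differential error and obtain bounds. Reiersøl (1950) allows correlated errors in a linear model when they are Gaussian. In this paper the errors are dependent and of unknown law, and there is a single count proxy.

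On the log scale, the latent gRNA abundance is a two-component location mixture. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) identify such mixtures through symmetry. We borrow the series inversion of the mixing operator from the former. Gassiat, Le Corff and Lehéricy (2022) use analytic transforms to deconvolve unknown noise with independent coordinates.

Several tools come from the literature on unseen species. Orlitsky, Suresh and Wu (2016) showed that counts can be extrapolated by a factor of order $\log n$. Wu and Yang (2019) used moment matching for support size estimation under a floor, and determined the exponent of the risk up to constant factors. Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019) developed complex-analytic bounds for such problems. In our problem the target is not a linear functional of the mixing law, and unperturbed cells lie below the floor. Sections A.7 and B.2 address these two difficulties. Our interval follows the minimum distance principle of Wolfowitz (1957).

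## References

Barry, T., Roeder, K. and Katsevich, E. (2024). Exponential family measurement error models for single-cell CRISPR screens. *Biostatistics* 25. arXiv:2201.01879.

Barry, T., Wang, X., Morris, J. A., Roeder, K. and Katsevich, E. (2021). SCEPTRE improves calibration and sensitivity in single-cell CRISPR screen analysis. *Genome Biology* 22.

Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* 34.

Chen, X., Hu, Y. and Lewbel, A. (2009). Nonparametric identification and estimation of nonclassical errors-in-variables models without additional information. *Statist. Sinica* 19.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables. *J. Econometrics* 144.

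Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* 35.

Imai, K. and Yamamoto, T. (2010). Causal inference with differential measurement error. *Amer. J. Polit. Sci.* 54.

Lewbel, A. (2007). Estimation of average treatment effects with misclassification. *Econometrica* 75.

Mahajan, A. (2006). Identification and estimation of regression models with misclassification. *Econometrica* 74.

Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. *Math. Z.* 195.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

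Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Sarkar, A. and Stephens, M. (2021). Separating measurement and expression models clarifies confusion in single-cell RNA sequencing analysis. *Nature Genetics* 53.

Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.* 28.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Zhou, Y. and Tchetgen Tchetgen, E. (2024). Causal inference with a hidden treatment. arXiv:2405.09080.

## Appendix A. Theoretical details for the confidence intervals

### A.1 Organization

Section A.2 introduces notation. Section A.3 proves Theorem 1. Section A.4 proves Proposition 2 and reduces the upper bounds to a deterministic problem. Section A.5 bounds generating functions, and Section A.6 deduces the upper bound in Theorem 3. Sections A.7 and A.8 prove the upper bounds in Theorem 2. The lower bounds are in Appendix B.

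### A.2 Notation

Positive constants $c$ and $C$ may change from line to line. They may depend on $\Theta,J,M,\kappa,\alpha$ and on fixed auxiliary quantities, such as $\gamma$ or an interval. They never depend on $n$, $d$ or the laws being compared. Let $w(k)=(1+k/d)^{J+2}$, and let $(k)_l$ be the falling factorial.

Let $S_b$ map a measure to its image under $v\mapsto v/b$, and put $R_j=qa^j(Q_j+K_jS_bQ_j)$. Then
$$
\sum_kP^{\theta,Q}_j(k)(1-t)^k=\int e^{-dtx}R_j(dx)\qquad(|1-t|\le1), \tag{4}
$$
$$
\int x^sR_j(dx)=qa^j(1+K_jb^{-s})\int v^sQ_j(dv). \tag{5}
$$
The right side of (5) vanishes at $s=s_j(\theta)$.

In this appendix $(\theta,Q)$ is the truth and $(\theta',Q')$ is a candidate. Primes on $P$, $R$ and $K$ refer to the candidate, and $\delta=|\theta-\theta'|$. Since $\mathbb E[m^j(g)_l]=d^l\int x^lR_j(dx)$, assumption (A1) bounds the moments of $R_j$ and $Q_j$ of orders $0,\dots,J+1$ by $C$.

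### A.3 Identification

**Lemma 1.** *Under (A1) and (A2), there is $j\in\{0,1\}$ such that $\big|\int x^{s_j(\theta')}R_j(dx)\big|\ge c\delta$.*

**Proof.** By (5) and (A2), it suffices to show that $\max_j|1+K_jb^{-s_j(\theta')}|\ge c\delta$. With $u=\log b/\log b'$,
$$
1+K_jb^{-s_j(\theta')}=1-e^{x_j},\qquad x_j=\log K_j-u\log K_j'-i\pi(u-1).
$$
Both quantities vanish only if $u$ is an odd positive integer and $\log K_j=u\log K'_j$ for $j=0,1$. By (2), this forces $u<3$, and hence $u=1$ and $\theta=\theta'$. Compactness gives the bound away from the diagonal.

Near the diagonal, $|1-e^{x_j}|\ge|x_j|/2$. Moreover $\max_j|x_j|\ge c\delta$, because $\operatorname{Im}x_0$ controls $b-b'$, after which $\operatorname{Re}x_j$ controls $K_j-K_j'$. $\square$

If $P=P'$, then (4) and uniqueness of Laplace transforms give $R_j=R'_j$. In particular $Q_j'$ has a finite $J$th moment. Equation (5) for the candidate gives $\int x^{s_j(\theta')}R_j(dx)=0$ for both $j$, so $\delta=0$ by Lemma 1. This proves Theorem 1.

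### A.4 Coverage

We show that $\mathbb E\|\hat P-P\|\le16\sqrt{M/n}$. By symmetrization with independent random signs $\eta_i$, the expected supremum for a given $j$ is at most
$$
\frac2n\,\mathbb E\sup_k\Big|\sum_{i:\,g_i\ge k}\frac{w(k)}{w(g_i)}\,\eta_im_i^jw(g_i)\Big| .
$$
Condition on the data and order the cells by decreasing $g_i$. The ratios $w(k)/w(g_i)$ in the sum are monotone and at most one. By summation by parts, the supremum is at most twice the largest absolute partial sum of the terms $\eta_im_i^jw(g_i)$. Doob's $L^2$ inequality and (A1) bound the expectation of that maximum by $2\sqrt{nM}$. Each $j$ therefore contributes at most $8\sqrt{M/n}$.

By Markov's inequality, the truth satisfies (3) with probability at least $1-\alpha$. This proves Proposition 2. On the same event, every candidate satisfying (3) obeys
$$
\|P-P'\|\le\varepsilon:=32\alpha^{-1}\sqrt{M/n}. \tag{6}
$$
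It remains to bound $\delta$ under (6). We take $n$ large enough that $\varepsilon\le1/e$, and we assume $\delta>0$. We fix the index $j$ from Lemma 1 and drop it from $P,Q,R,K$. Put $s=s_j(\theta')$ and $\sigma'=\operatorname{Re}s$, so that $\sigma\le\sigma'\le J-c$ and $|\Gamma(J-s)|\ge c$.

### A.5 Bounds on generating functions

For $\operatorname{Re}t\ge0$ and $\operatorname{Re}\tau\ge0$, define
$$
\Lambda(t)=\int e^{-dtx}(R-R')(dx),\qquad F(\tau)=\int x^Je^{-\tau x}(R-R')(dx).
$$
By (6), $|P(k)-P'(k)|\le2\varepsilon/w(k)$. Hence $R'$ has a finite $J$th moment. The case $k=0$ of (6) bounds its mass, so $|\Lambda|\le C$. Differentiating (4) gives, for $|1-t|\le1$,
$$
F(dt)=\sum_ky_k\,[P(k)-P'(k)],\qquad y_k=d^{-J}(k)_J(1-t)^{k-J}. \tag{7}
$$

**Lemma 2.** *Fix $t_1\in[1,2)$.*

*(a) $|F(dt)|\le C\varepsilon d$ for $|1-t|\le1$.*

*(b) $|F(\tau)|\le C\varepsilon\min(1,\tau^{-J})$ for real $\tau\in[0,dt_1]$.*

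*(c) $|F(dt)|\le C(dt)^{-J}\varepsilon^{2/(3t)}$ for real $t\ge1$.*

**Proof.** Part (a) follows from (7) and $\sum_k(1+k/d)^{-2}\le2d$.

For (b), summation by parts gives $|F(dt)|\le\varepsilon\sum_{k\ge1}|y_k-y_{k-1}|/w(k)$, where
$$
y_k-y_{k-1}=d^{-J}\big[J(k-1)_{J-1}(1-t)^{k-J}-t(k-1)_J(1-t)^{k-1-J}\big].
$$
Using $|1-t|\le1$ and keeping the weights bounds the sum by $C(1+dt)$. Alternatively, drop the weights and use $\sum_k(k)_lz^{k-l}=l!/(1-z)^{l+1}$ with $z=|1-t|$. Since $1-z\ge ct$ for $0<t\le t_1$, the sum is also at most $C(dt)^{-J}$.

For (c), suppose first that $\operatorname{Re}(1/t)\ge1$. Then $1-|1-t|\ge|t|^2/2$, and summation by parts in (4) gives $|\Lambda(t)|\le\varepsilon(1+2/|t|)$. Thus $\Lambda(1/\zeta)/(1+\zeta)$ is bounded by $3\varepsilon$ on $\operatorname{Re}\zeta\ge1$ and by $C$ on $\operatorname{Re}\zeta>0$. Hadamard's three-lines theorem bounds it by $C\varepsilon^{\min(1,\operatorname{Re}\zeta)}$.

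Now let $t\ge1$ be real. On the circle of radius $t/2$ about $t$, the reciprocal $\zeta$ satisfies $\operatorname{Re}\zeta\ge2/(3t)$ and $|\zeta|\le2$. Cauchy's estimate for $F(dt)=(-d)^{-J}\Lambda^{(J)}(t)$ gives (c). $\square$

### A.6 Upper bound without the floor

Since $\int x^sR'(dx)=0$, Fubini's theorem gives
$$
\int_0^\infty F(\tau)\tau^{J-s-1}\,\mathrm d\tau=\Gamma(J-s)\int x^sR(dx).
$$
By Lemma 1 the right side has modulus at least $c\delta$. Split the left side at $\tau=d$ and apply Lemma 2(b) and (c):
$$
c\delta\le C\varepsilon+Cd^{-\sigma'}\int_1^\infty\varepsilon^{2/(3t)}t^{-\sigma'-1}\,\mathrm dt\le C\varepsilon+C\{d\log(1/\varepsilon)\}^{-\sigma'} .
$$
Because $\sigma'\ge\sigma$, this proves the upper bound in Theorem 3.

### A.7 Removing the unperturbed cells

Now suppose that $Q$ and $Q'$ are supported on $[1,\infty)$. The unperturbed cells place mass of $R$ and $R'$ below $1$. We remove it by inverting the mixing operator.

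Let $f(\tau)=\int v^Je^{-\tau v}Q(dv)$, and define $\tilde f$ from $Q'$ in the same way. On $\operatorname{Re}\tau\ge0$,
$$
|f(\tau)|+|f^{(1)}(\tau)|+|\tilde f(\tau)|\le Ce^{-\operatorname{Re}\tau}. \tag{8}
$$
For $\tilde f$, this uses Lemma 2(b) at $\tau=0$ to bound the $J$th moment of $Q'$.

Put $(A_\theta\Phi)(\tau)=qa^j[\Phi(\tau)+Kb^{-J}\Phi(\tau/b)]$, so that $F=A_\theta f-A_{\theta'}\tilde f$. Let $\lambda=J-\sigma'$. Since $K'b'^{-J}=b'^{-\lambda}<1$, the operator $A_{\theta'}$ is invertible on bounded functions on the right half-plane:
$$
(A_{\theta'}^{-1}\Phi)(\tau)=\frac1{q'a'^j}\sum_{k\ge0}(-1)^kb'^{-k\lambda}\,\Phi(\tau/b'^k). \tag{9}
$$
Define $G=A_{\theta'}^{-1}F$, $E=(A_\theta-A_{\theta'})f$ and $\Psi=A_{\theta'}^{-1}E$. Then
$$
\Psi=G-(f-\tilde f). \tag{10}
$$

We will use the elementary bound $\sum_kb'^{-k\lambda}\min\{1,(x/b'^k)^{-J}\}\le Cx^{-\lambda}$ for $x>0$, which holds because $c\le\lambda\le J-c$. The disc $|1-t|\le1$ is star-shaped about $0$. Lemma 2 and (9) therefore give
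$$
|G(dt)|\le C\varepsilon d\quad(|1-t|\le1),\qquad |G(\tau)|\le C\varepsilon\tau^{-\lambda}\quad(0<\tau\le dt_1). \tag{11}
$$
Differentiating $A_\theta f$ in $\theta$ and using (8) gives $|E(\tau)|\le C\delta(1+|\tau|)e^{-\operatorname{Re}\tau/b_+}$. By (9),
$$
|\Psi(\tau)|\le C\delta(1+|\tau|)\qquad(\operatorname{Re}\tau\ge0), \tag{12}
$$
and $|\Psi(\tau)|\le C\delta|\tau|^{-\lambda}$ in each sector $|\arg\tau|\le\text{const}<\pi/2$. Hence the analytic functions
$$
\psi(t)=d^\lambda\Psi(dt)/\delta
$$
are bounded on compact subsets of $\operatorname{Re}t>0$, uniformly over $d$, the truth and the candidate.

**Lemma 3.** *There is $d_0$ such that, for every compact interval $I\subset(0,\infty)$ of positive length, there is $c_I>0$ with $\max_I|\psi|\ge c_I$ whenever $d\ge d_0$.*

**Proof.** We have $b'^{J-s}=-b'^\lambda$. Changing variables in each term of (9) therefore gives
$$
q'a'^j\int_d^{b'd}\Psi(\tau)\tau^{J-s-1}\,\mathrm d\tau=\int_0^{b'd}E(\tau)\tau^{J-s-1}\,\mathrm d\tau .
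$$
Extending the right side to $(0,\infty)$ changes it by $o(\delta)$, uniformly as $d\to\infty$. The extended integral equals $\Gamma(J-s)\int x^sR(dx)$, because the term $A_{\theta'}f$ contributes zero by (5) applied to $(\theta',Q)$. By Lemma 1 its modulus is at least $c\delta$. Substituting $\tau=dt$ on the left shows that $\max_{[1,b_+]}|\psi|\ge c$ for $d\ge d_0$.

Suppose a sequence of such functions tended uniformly to zero on $I$. By Montel's theorem and the identity theorem, a subsequence would tend to zero locally uniformly in the half-plane. This contradicts the bound on $[1,b_+]$. $\square$

If $\liminf d/\log n>1/4$, choose $I=[t_0,t_1]\subset(1,2)$ with $\liminf dt_0/\log n>1/2$. Lemma 3, together with (8), (10) and (11), gives
$$
c_I\,\delta\le C\varepsilon+Cd^Je^{-dt_0}=O(n^{-1/2}).
$$
This proves the upper bound in Theorem 2(c).

### A.8 The exponent

Let $\Xi\subset(0,1/2)$ be a compact interval of positive length. For $\xi\in\Xi$, put
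$$
h=\frac{\pi^2}{\sin^2\pi\xi},\qquad \varphi(\zeta)=h\zeta+\pi\cot\pi\zeta,\qquad \rho_0(\xi)=\xi+\frac{\sin2\pi\xi}{2\pi}. \tag{13}
$$
Then $\varphi'(\xi)=0$, $\varphi''(\xi)>0$ and $\varphi(\xi)=h\rho_0(\xi)$. For $\Phi$ bounded and analytic on the right half-plane, define
$$
\mathcal J(\Phi)=\int_{\operatorname{Re}\zeta=x}\Phi(d/\zeta)\,e^{d\varphi(\zeta)}\frac{\mathrm d\zeta}{(1+\zeta)^2}.
$$
By Cauchy's theorem this does not depend on $x\in(0,1/2]$. We choose a different line for each term of (10).

*The line $x=1/2$.* Here $|1-1/\zeta|=1$ and $\cot\pi\zeta$ is purely imaginary. By (11), $|\mathcal J(G)|\le C\varepsilon d\,e^{dh/2}$.

*The limit $x\downarrow0$.* The function $\varphi(\zeta)-1/\zeta$ is analytic with bounded derivative on $|\operatorname{Re}\zeta|\le1/2$, and it is purely imaginary on the imaginary axis. By (8), $|(f-\tilde f)(d/\zeta)e^{d\varphi(\zeta)}|\le Ce^{Cdx}$. Letting $x\downarrow0$ gives $|\mathcal J(f-\tilde f)|\le C$.

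*The line $x=\xi$.* Here
$$
\operatorname{Re}\varphi(\xi+iy)=h\xi+\frac{\pi\sin2\pi\xi}{\cosh2\pi y-\cos2\pi\xi}\le\varphi(\xi)-c\min(y^2,1).
$$
By (12), the range $|y|>1$ contributes at most $C\delta d\,e^{d\varphi(\xi)-cd}$ to $\mathcal J(\Psi)$. On $|y|\le1$, the function $\psi(1/\zeta)$ and its derivative are uniformly bounded. Rescaling $y$ by $\sqrt d$, Laplace's method gives
$$
\mathcal J(\Psi)=\frac{i\,\delta\,d^{-\lambda}e^{d\varphi(\xi)}}{(1+\xi)^2}\sqrt{\frac{2\pi}{d\,\varphi''(\xi)}}\ \{\psi(1/\xi)+o(1)\}
$$
as $d\to\infty$, uniformly over $\xi\in\Xi$, the truth and the candidate.

By Lemma 3, some $\xi\in\Xi$ has $|\psi(1/\xi)|\ge c$. For that $\xi$, the three estimates and (10) give
$$
\delta\le Cd^{J+2}\big(1+\varepsilon e^{dh/2}\big)e^{-dh\rho_0(\xi)} .
$$
If $d/\log n\to\gamma$, it follows that, uniformly,
$$
\frac{\log\delta}{\log n}\le\max_{\xi\in\Xi}\Big\{\frac{(\gamma h-1)_+}{2}-\gamma h\,\rho_0(\xi)\Big\}+o(1).
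$$
For $\gamma<1/\pi^2$, shrink $\Xi$ to the point where $\sin\pi\xi=\pi\sqrt\gamma$. There $\gamma h=1$ and $\rho_0(\xi)=\rho(\gamma)$. For $\gamma\ge1/\pi^2$, move $\Xi$ toward $1/2$. Then $h\to\pi^2$ and $\rho_0\to1/2$, so the expression in braces tends to $-1/2$. This proves Theorem 2(a).

## Appendix B. Theoretical details for the lower bounds

Fix $(q,a,b)=(q_+,a_+,b_+)$. In this appendix $\delta\in(0,a_+-a_-]$, $a'=a-\delta$, $K'=K_0/a'$ and $\sigma'=\log K'/\log b$. Write $S=S_b$ and $T_a=aI+K_0S$, and let $D_v$ be the unit mass at $v$. For a real signed measure $\nu$, put
$$
\Pi\nu(k)=\int\mathrm{poi}(k;dv)\,\nu(dv),\qquad\|\nu\|_A=\int(1+v)^A\,|\nu|(dv).
$$
Let $A_0=2J+4$, let $\omega$ have density $v^{-A_0-2}$ on $[1,\infty)$, and put $\bar P=\Pi S(D_1+\omega)$.

We use Le Cam's two-point method. Suppose two laws in a class have squared Hellinger distance at most $1/(5n)$. Their $n$-fold products are then at total variation distance below $1/2$. Since $\alpha\le1/4$, the minimax radius is at least half the difference between their values of $\beta$.

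For a first application, take $V=1$, $U=1/(2a)$, and $m\sim\mathrm{Bern}(a^pU)$ or $\mathrm{Bern}(a'^pU)$. The squared Hellinger distance is at most $C\delta^2$, even if $p$ is observed. Hence
$$
r_n(\mathcal P_d)\ge r_n(\mathcal P_d^+)\ge cn^{-1/2}. \tag{14}
$$
This completes Theorem 2(c), and Theorem 2(b) for $\gamma\ge1/\pi^2$.

### B.1 From signed measures to pairs of models

**Lemma 4.** *There is $\eta>0$ with the following property. Suppose $\nu$ is a real signed measure on $(0,\infty)$ with $\|\nu\|_{A_0}\le\eta$, and*
$$
\Pi(T_{a'}\nu-\delta D_1)=x+y,\qquad\sum_k\frac{x_k^2}{\bar P(k)}+\sum_k|y_k|=o(1/n).
$$
*Then $r_n(\mathcal P_d)\ge c\delta$ for large $n$. If $\nu$ is supported on $[1,\infty)$, the same holds for $\mathcal P_d^+$.*

**Proof.** Let $\bar\nu=|\nu|+\eta\omega$, and put
$$
Q=D_1+T_{a'}S^{-1}\bar\nu,\qquad\tilde Q=D_1+\nu+T_aS^{-1}\bar\nu .
$$
Since $K_0>1$, both measures dominate $D_1+\eta\omega$. Both are within $C\eta$ of $D_1$ in $\|\cdot\|_{A_0}$. The operators commute, so
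$$
T_{a'}\tilde Q-T_aQ=T_{a'}\nu-\delta D_1 .
$$

In both models, let $V$ have law $(Q+\tilde Q)/Z$, where $Z=2+O(\eta)$ is the total mass. In the first, let $U$ be $(2a)^{-1}$ times the density of $Q$ with respect to $Q+\tilde Q$, evaluated at $V$. Let $m\sim\mathrm{Bern}(a^pU)$, conditionally independently of $g$. In the second, use the density of $\tilde Q$ with the same factor $(2a)^{-1}$, and let $m\sim\mathrm{Bern}(a'^pU)$. All success probabilities are at most $1/2$.

The transforms in (A2) equal $1+O(\eta)$ and $1/(4a)+O(\eta)$. Also $\mathbb E(1+g/d)^{A_0}\le C_J\,\mathbb E(1+V)^{A_0}$. For small $\eta$, both models therefore belong to the relevant class.

The two models give $g$ the same law. In the first,
$$
\mathbb P(m=0,g=k)\ge\mathbb P(m=1,g=k)=\frac{q}{2aZ}\Pi T_aQ(k)\ge c\bar P(k).
$$
In the second, these two probabilities change by $\mp q(x_k+y_k)/(2aZ)$. Apply $(\sqrt u-\sqrt{u'})^2\le(u-u')^2/u$ when $|x_k|\ge|y_k|$, and $(\sqrt u-\sqrt{u'})^2\le|u-u'|$ otherwise. The squared Hellinger distance is then $o(1/n)$, while $\log a-\log a'\ge\delta/a$. $\square$

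### B.2 Lower bound without the floor

The formal solution of $T_{a'}\mu=D_1$ has infinite mass near zero. We truncate it and replace the remainder by matching moments.

**Lemma 5.** *For $n\ge3$ and $d\ge1$, there is a real signed measure $\mu$ on $(0,\infty)$ such that, for every $A\ge0$,*
$$
\|\mu\|_A\le C_A(d\log n)^{\sigma'},\qquad\sum_k|\Pi(T_{a'}\mu-D_1)(k)|\le C(d\log n)^{\sigma'}n^{-2}.
$$

**Proof.** Let $L=\lceil3\log n\rceil$ and $\Delta=1/(22dL)$. Let $l_0$ be the least integer with $u:=b^{-l_0}\le\Delta$, so that $K'^{l_0}\le(b/\Delta)^{\sigma'}$. Define a linear functional on polynomials by
$$
\mathcal L(v^l)=\frac{u^l}{1+K'b^{-l}}.
$$
Cauchy's coefficient estimates give $|\mathcal L(\Phi)|\le2\max_{|v|=2\Delta}|\Phi(v)|$.

Let $\ell_0,\dots,\ell_L$ be the Lagrange polynomials for the nodes $v_i=\Delta(1+i^2)$, $0\le i\le L$. On $|v|=2\Delta$, the variable $z=v/\Delta-1$ satisfies $|z|\le3$, and $\ell_i(v)=\prod_{k\ne i}(z-k^2)/(i^2-k^2)$. Since $\prod_{k\ge1}(1+3/k^2)<\infty$, we have $|\ell_0|\le C$ and
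$$
|\ell_i(v)|\le\frac{C}{i^2}\,\frac{(L!)^2}{(L-i)!\,(L+i)!}\le\frac{C}{i^2}e^{-i^2/(2L)}\qquad(i\ge1).
$$
As $v_i\le(1+i^2)/L$, the measure $\mu_*=\sum_i\mathcal L(\ell_i)D_{v_i}$ satisfies $\|\mu_*\|_A\le C_A$. It represents $\mathcal L$ on polynomials of degree at most $L$. Set
$$
\mu=\frac1{a'}\Big[\sum_{l=0}^{l_0-1}(-K')^lD_{b^{-l}}+(-K')^{l_0}\mu_*\Big].
$$
This measure has the stated norms, and
$$
T_{a'}\mu-D_1=(-K')^{l_0}\big[(I+K'S)\mu_*-D_u\big].
$$
The measure in brackets has total variation at most $C$ and is supported on $[0,L/(11d)]$. Its moments of orders $0,\dots,L$ vanish. Expanding $\mathrm{poi}(k;dv)$ in powers of $v$ bounds the $\ell^1$ norm of its image under $\Pi$ by
$$
C\sum_{l>L}\frac{(2L/11)^l}{l!}\le C\,2^{-L}\le Cn^{-2}.\qquad\square
$$

Take $\delta=c_1(d\log n)^{-\sigma}$ with $c_1$ small. Then $0\le\sigma'-\sigma\le C\delta$, so $(d\log n)^{\sigma'-\sigma}\le C$. Lemma 4 applies with $\nu=\delta\mu$ and $x=0$, uniformly in $d$. Together with (14), this completes the proof of Theorem 3.

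### B.3 Moving mass above the floor

The measure $\mu$ violates (A3). We will convolve it with a signed measure on $[1,\infty)$ that, after Poisson sampling, closely imitates a unit mass at zero.

We use the one-point case of the theorem of Ohsawa and Takegoshi (1987). If $\Phi$ is subharmonic on the unit disc and $\Phi(0)$ is finite, then there is a holomorphic $B_0$ with $B_0(0)=e^{\Phi(0)/2}$ and $\int|B_0|^2e^{-\Phi}\le C$. The integral is with respect to area, and $C$ is absolute.

**Lemma 6.** *Fix $\gamma\in(0,\gamma_*]$ and an integer $A\ge0$. Put $N=d/\gamma$ and $\rho=\rho(\gamma)$. For large $d$, there is a real signed measure $\chi$ on $[1,\infty)$ with $\|\chi\|_A\le N^Ce^{N\rho}$ and*
$$
\Big|1-\int e^{-ud(1-z)v}\chi(dv)\Big|\le N^Ce^{N(\rho-1/2)}\exp\Big\{-\frac{d(1-|z|^2)}{2b}\Big\}
$$
*for all $|z|\le1$ and $0<u\le1$.*

**Proof.** *A subharmonic function.* Take $\xi\in(0,1/2)$ with $\sin\pi\xi=\pi\sqrt\gamma$. In (13) we then have $h=1/\gamma$ and $\gamma\varphi(\xi)=\rho$. Put $c_0=1-\gamma\pi^2$. The hypothesis $\gamma\le\gamma_*$ says exactly that $c_0\ge4\gamma/b$. Define
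$$
H(\zeta)=\gamma\operatorname{Re}\frac1\zeta-\begin{cases}\gamma\operatorname{Re}\varphi(\zeta),&-1/4<\operatorname{Re}\zeta\le1/2,\\ \tfrac12+c_0(\operatorname{Re}\zeta-\tfrac12),&\operatorname{Re}\zeta\ge1/2.\end{cases}
$$
The singularity at $0$ is removable. The two pieces are harmonic and agree on $\operatorname{Re}\zeta=1/2$. At $1/2+iy$, the horizontal derivative increases across this line by
$$
-c_0+1-\frac{\gamma\pi^2}{\cosh^2\pi y}=\gamma\pi^2\tanh^2\pi y\ge0 .
$$
Hence $H$ is subharmonic. It is also Lipschitz, bounded above, invariant under conjugation, and zero on the imaginary axis.

*An analytic function of this size.* Map $\operatorname{Re}\zeta>-1/4$ onto the disc by $(\zeta-\xi)/(\zeta+\xi+1/2)$, and apply the cited theorem to $NH$. We obtain a holomorphic $B_0$ on the half-plane with
$$
B_0(\xi)=e^{NH(\xi)/2},\qquad\int|B_0|^2e^{-NH}(1+|\zeta|)^{-4}\le C .
$$
Put $B(\zeta)=B_0(\zeta)\overline{B_0(\bar\zeta)}$, which is nonnegative on the real axis. The submean inequality for $|B_0|^2$ and Cauchy's estimates, both on discs of radius $1/N$, give
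$$
|B^{(k)}(\zeta)|\le C_kN^{k+2}(1+|\zeta|)^4e^{NH(\zeta)}\qquad(\operatorname{Re}\zeta\ge0,\ k\ge0). \tag{15}
$$
Since $B(\xi)=e^{NH(\xi)}$, it follows that $B\ge e^{NH(\xi)}/2$ on a real interval of length $cN^{-3}$ about $\xi$.

*The measure.* Let
$$
Y(t)=B(1/t)\,t^{2A+10}(1+t)^{-2A-12}.
$$
By (15), $|Y(t)|\le CN^2|1+t|^{-2}e^{NH(1/t)}$, so $Y$ lies in the Hardy space $H^2$ of the right half-plane. On the imaginary axis, (15) shows that $Y$ has $A+2$ continuous derivatives, including at $0$. The function and these derivatives are bounded there by $N^C(1+|t|)^{-2}$. The Paley–Wiener theorem and Fourier inversion give
$$
Y(t)=\int_0^\infty e^{-tx}y(x)\,\mathrm dx,\qquad y\text{ real},\qquad|y(x)|\le N^C(1+x)^{-A-2}.
$$

Put $W(t)=e^{-dt}Y(t)$, which is nonnegative for $t>0$. Integrating near $t=1/\xi$ gives
$$
Z:=\int_0^\infty W(t)\,\mathrm dt\ge cN^{-3}e^{NH(\xi)-d/\xi}=cN^{-3}e^{-N\rho}.
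$$
Let $\chi$ be the image under $x\mapsto x/d$ of the measure with density $y(x-d)/(Zx)$ on $[d,\infty)$. It has the stated norm. Its total mass is one by Fubini's theorem, and the derivative of $\int e^{-dtv}\chi(dv)$ in $t$ is $-W(t)/Z$. Hence
$$
1-\int e^{-dtv}\chi(dv)=\frac1Z\int_0^tW(t')\,\mathrm dt'. \tag{16}
$$

*The approximation bound.* The case $z=1$ is trivial. Otherwise, on the segment from $0$ to $u(1-z)$,
$$
\operatorname{Re}\frac1{t'}\ge\operatorname{Re}\frac1{1-z}=\frac12+\frac{1-|z|^2}{2|1-z|^2}\ge\frac12+\frac{1-|z|^2}8 .
$$
By the definition of $H$, on this segment
$$
|W(t')|\le CN^2\exp\{-N/2-c_0N(1-|z|^2)/8\}.
$$
Since $c_0N/8\ge d/(2b)$, equation (16) gives the result. $\square$

### B.4 Lower bound with the floor

Let $d/\log n\to\gamma\le\gamma_*$, so that $N=(1+o(1))\log n$. Fix $\vartheta\in(0,1)$ and an integer $A\ge2(A_0+4)/\vartheta$. Take $\mu$ and $\chi$ from Lemmas 5 and 6, and put
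$$
\delta=n^{-\rho-\vartheta},\qquad\nu=\delta\,\mu*\chi ,
$$
where $*$ is additive convolution. Then $\nu$ is supported on $[1,\infty)$, and $\|\nu\|_A\le\delta\|\mu\|_A\|\chi\|_A\le n^{-\vartheta+o(1)}$. Write
$$
\Pi(T_{a'}\nu-\delta D_1)=\delta\,\Pi(T_{a'}\mu-D_1)+x^*,\qquad x^*=\delta\,\Pi T_{a'}(\mu*\chi-\mu).
$$
By Lemma 5, the first term has $\ell^1$ norm $o(1/n)$.

Let $x_0=d/b$, which exceeds one for large $n$. The Laplace transform of $\mu*\chi-\mu$ is that of $\mu$ times that of $\chi-D_0$. Lemma 6 with $u=1$ and $u=1/b$ therefore gives
$$
\Big|\sum_kx_k^*z^k\Big|\le\varepsilon_*\,e^{-x_0(1-|z|^2)/2}\quad(|z|\le1),\qquad\varepsilon_*=n^{-1/2-\vartheta+o(1)} .
$$

For $k\le x_0$, use Cauchy's estimate on $|z|^2=k/x_0$, or evaluate at $z=0$ when $k=0$. With Stirling's formula, this gives
$$
(x_k^*)^2\le\varepsilon_*^2\,(x_0/k)^ke^{k-x_0}\le C\varepsilon_*^2\sqrt{k+1}\ \mathrm{poi}(k;x_0)\le C\varepsilon_*^2\sqrt{k+1}\ \bar P(k).
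$$
For $k>x_0$, we have $|x_k^*|\le\varepsilon_*$ and
$$
\bar P(k)\ge\int_{k/x_0}^{(k+1)/x_0}\mathrm{poi}(k;x_0v)\,v^{-A_0-2}\,\mathrm dv\ge ck^{-A_0-3}.
$$
With $k_n=n^{\vartheta/(A_0+4)}$, the two cases yield
$$
\sum_{k\le k_n}\frac{(x_k^*)^2}{\bar P(k)}\le C\varepsilon_*^2k_n^{A_0+4}=n^{-1-\vartheta+o(1)}.
$$
For the remaining terms, Markov's inequality for the $A$th Poisson moment gives
$$
\sum_{k>k_n}|x_k^*|\le C(d/k_n)^A\big(\|\nu\|_A+\delta\|\mu\|_A\big)\le n^{-2+o(1)} .
$$

Apply Lemma 4 with $x_k=x_k^*\mathbf 1\{k\le k_n\}$, placing all other terms in $y$. We obtain $r_n(\mathcal P_d^+)\ge cn^{-\rho(\gamma)-\vartheta}$ for large $n$. Since $\vartheta$ is arbitrary, this and Section A.8 prove Theorem 2(b). $\square$
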